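# The Exact Cost of Exploring a Robust Outlier Threshold in Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier arm has an expected reward above a threshold computed from all the arms, so a learner must also pay to explore the threshold. We determine this cost, including its leading constant, for thresholds built from ranks, such as quantiles, Tukey's fence and the median plus $k$ median absolute deviations. Rewards have unknown distributions on $[0,1]$, the confidence $1-\delta$ is fixed, and the accuracy $\varepsilon$ tends to zero. The $n$ expected rewards are spread like a sample from a bounded density that is positive and $\beta$-Hölder near the ranks used, with $0<\beta\le1$. If $n$ exceeds $\varepsilon^{-2+1/(1+\beta)}$ by a polynomial factor, the local minimax number of pulls is

$$(1+o(1))\left(\frac{c_*\,z_\delta\,A}{\varepsilon}\,\log\frac{\min\{1,n\varepsilon^2\}}{\varepsilon^{1/(1+\beta)}}\right)^2 .$$

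Here $z_\delta$ is a normal quantile, $A$ is an explicit weighted sum of reward standard deviations, and $c_*=1.3069\ldots$ is universal. When $n\le\varepsilon^{-2}$ and the threshold lies in $(0,1)$, away from the bulk and with few arms near it, this is also the cost of identifying the outliers. A second result supports the algorithm: $m$ samples of an unknown bounded distribution can be turned into a Gaussian observation of its mean, with total variation error $e^{-\Omega(m^{1/4})}$ and an arbitrarily small fixed loss against a known variance bound.

## 1 Introduction

In a pure exploration bandit, a learner pulls arms to answer a question about their expected rewards. Zhuang, Wang and Wang [1] asked which arms are outliers. In their question the threshold depends on every arm, so the learner must explore both the candidates and the threshold. They left open a lower bound and a PAC version. Later work [3] replaced their $k$-sigma threshold by one based on medians, which a few extreme arms cannot distort.

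Consider an auditor who tests items from many suppliers and wants those whose defect rate lies above the upper fence of a box plot. Only a few suppliers may be near the fence. Its position, however, depends on two quartiles, and each quartile sits among many almost indistinguishable suppliers. Sorting them is very expensive, and testing each only a few times gives biased quartiles.

This raises two questions: i) how many pulls does the threshold require; and ii) when should the learner leave an arm that it pulls only to learn the threshold? We answer both for rank-based thresholds on large, regularly spread bandits, at fixed confidence and as the accuracy tends to zero. Section 3 gives the assumptions.

Our contributions are as follows.

- We give an algorithm, Corridor Sampling, that stays with an arm while its running mean is within $c_*=1.3069\ldots$ standard errors of the quantile being explored.
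- We prove that no adaptive algorithm has a smaller leading term in the local minimax sense. For a quantile, the optimal cost does not depend on the density of the arms. It grows with their number until $n=\varepsilon^{-2}$ and then saturates.
- We convert bounded rewards with a known variance bound into Gaussian ones, with superpolynomially small error and almost no loss of variance. As a result, the sharp constant holds without a parametric model.

## 2 Related Work

**Multi-armed bandit.** The Weighted Round-Robin algorithm of [1] gives extra pulls to an arm while its confidence interval overlaps that of the threshold. Our stopping rule has a similar form, with a narrow interval of fixed level. Zhang et al. [2] estimate the $k$-sigma threshold from randomly chosen arms. Zhu, Katariya and Nowak [3] treat the median-based rule. Their lower bound concerns instances whose smallest gap is below the spacing of the arms at the median, which is the opposite of our regime. The sharp constants of Garivier and Kaufmann [6] concern a fixed instance with $\delta\to0$.

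Wang et al. [4] estimate functionals of infinitely many arms. They report the rate $\tilde\Theta(\varepsilon^{-5/2})$ for the median, assuming smoothness only within about $\sqrt\varepsilon$ of it. Lee and Valiant [5] estimate the proportions of two separated kinds of coins, with bounds tight up to constants. Per-arm stopping rules, and lower bounds that add up information arm by arm, both appear in their work.

**Nested simulation.** With infinitely many arms, estimating the fraction below a level is the loss probability problem of nested simulation. Its cost was reduced from $\varepsilon^{-3}$ [7] to about $\varepsilon^{-5/2}$ [8], and then to $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ by Giles and Haji-Ali [9], who also treat quantiles by root finding. Theirs is the closest earlier result, and the order of our upper bound for $n=\infty$ goes back to it. A recent preprint [10] proves upper and lower bounds for adaptive estimation of nested expectations. We know of no earlier determination of the leading constant for a quantile, or of its dependence on $n$.

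**Probabilistic tools.** Exit from a square-root boundary was studied by Breiman [11] and Shepp [12], and $c_*$ occurs in Davis's sharp inequalities for stopped Brownian motion [13]. We use the Poisson product estimator [14], the exponential Bernoulli factory [14, 15], and the idea of truncating a signed kernel to transform one statistical model into another [16]. The last step of our lower bound follows Le Cam's method [17].

## 3 Problem Definition

**Multi-armed bandit.** There are $n$ arms. Arm $i$ has an unknown reward distribution on $[0,1]$ with mean $y_i$. Let $F$ be the empirical distribution of the means. We write $F(x)$ for its distribution function and $F(I)$ for the mass of an interval. We also allow $n=\infty$, where the learner can request independent new arms whose means have law $F$.

The learner knows a continuous function $\sigma$ such that arm $i$ has variance at most $\sigma^2(y_i)$, where $0<\sigma^2(y)\le y(1-y)$ on $(0,1)$. The choice $\sigma^2(y)=y(1-y)$ is always valid.

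**Rank rules.** A rank rule defines $d$ *cut points* $\mathbf x\in[-1,2]^d$ and a threshold $\theta$ by

$$\Psi_F(\mathbf x):=P\mathbf x+Q\,(F(x_1),\dots,F(x_d))^\top-\mathbf b=0,\qquad \theta=\mathbf w^\top\mathbf x .$$

The matrices $P,Q$ and the vectors $\mathbf b,\mathbf w$ are fixed. When $F$ has atoms, the rule supplies cut points that solve the equations up to a constant multiple of the largest atom. The usual conventions do so in the following examples.

- *Quantile:* $F(x_1)=p$ and $\theta=x_1$.
- *Tukey's fence:* $F(x_1)=\frac14$, $F(x_2)=\frac34$ and $\theta=x_2+k(x_2-x_1)$.
- *Median plus $k$ median absolute deviations (MAD):* $F(x_2)=\frac12$, $F(x_3)-F(x_1)=\frac12$, $x_1+x_3=2x_2$ and $\theta=x_2+k(x_3-x_2)$.

**Profiles.** Fix $\beta\in(0,1]$. A *profile* is a bounded probability density $f$ on $[0,1]$ with three properties.

1. The equations for $f$ have a unique solution $\mathbf x^\circ$, whose coordinates are distinct points of $(0,1)$.
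2. The density $f$ is positive and $\beta$-Hölder near each $x_j^\circ$.
3. With $f_j=f(x_j^\circ)$, the matrix $J$ below is invertible and $A>0$:

$$J=P+Q\,\mathrm{diag}(f_j),\qquad \mathbf a^\top=\mathbf w^\top J^{-1}Q\,\mathrm{diag}(f_j),\qquad A=\sum_j|a_j|\,\sigma(x_j^\circ). \tag{1}$$

Put $\theta^\circ=\mathbf w^\top\mathbf x^\circ$. The weight $a_j$ is the response of the threshold to a shift of the arms near $x_j^\circ$. For a quantile, $a_1=1$. For Tukey's fence, $\mathbf a=(-k,1+k)$. For the MAD rule, $\mathbf a=(-k(1-q),\,1-k(2q-1),\,kq)$ with $q=f_3/(f_1+f_3)$.

**Regular instances.** Given an accuracy $\varepsilon$, put

$$\lambda=\log(1/\varepsilon),\qquad r=\min\{1,n\varepsilon^2\},\qquad h=\varepsilon^{1/(1+\beta)},\qquad L=\log(r/h).$$

We let $\varepsilon\to0$, with $n=n(\varepsilon)$ satisfying

$$L\ge\gamma\lambda\quad\text{for some fixed }\gamma>0. \tag{2}$$

An instance is *regular* with profile $f$ if every interval $I$ satisfies

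$$\Big|F(I)-\int_I f\Big|\le\min\{|I|^{1+\beta},1/\lambda\}+\varepsilon/\lambda. \tag{3}$$

Means drawn independently from $f$ are regular with probability tending to one. Indeed, Bernstein's inequality on a grid bounds all their deviations by $O(\sqrt{|I|\log n/n}+\log n/n)$. For $|I|=ht$, condition (2) makes this $O(\varepsilon^{1+\gamma/2}\lambda(1+\sqrt t))$. Such a sample stays regular if $o(n\varepsilon/\lambda)$ of its means are changed arbitrarily.

**Objective.** We consider two tasks.

- *Threshold exploration:* return $\hat\theta$ with $|\hat\theta-\theta|\le\varepsilon$.
- *Outlier identification*, for finite $n$: return a set containing every arm with $y_i>\theta+\varepsilon$ and no arm with $y_i<\theta-\varepsilon$. If all gaps $|y_i-\theta|$ exceed $\varepsilon$, this is exact identification as in [1].

Fix $\delta\in(0,1)$. The *cost* of a task on a class is the least $T$ for which some algorithm, on every instance of the class, answers correctly within $T$ pulls with probability at least $1-\delta$. Only pulls are counted. With $\phi$ and $\Phi$ the standard normal density and distribution function, define

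$$z_\delta=\Phi^{-1}(1-\delta/2),\qquad T^*=\Big(\frac{c_*z_\delta AL}{\varepsilon}\Big)^2,\qquad \mathbf H=\sum_i\frac1{\max\{|y_i-\theta|,\varepsilon\}^2}.$$

The constant $c_*$ is defined in Section 4.2. By (2), $T^*\asymp\varepsilon^{-2}\lambda^2$. Implicit constants may depend on all fixed quantities, but not on $\varepsilon$, $n$ or the regular instance.

## 4 Algorithms

### 4.1 Gaussian Conversion

Our estimator relies on an identity that is exact for Gaussian rewards. The central limit theorem is too crude to transfer it, because its error of order $m^{-1/2}$ after $m$ pulls is far larger than $\varepsilon$. We instead process the rewards to obtain a much closer Gaussian law.

**Theorem 1** (Gaussian conversion). *Let $0<b<s^2\le4$. For every $m$ there is a randomized map from $m$ independent rewards to a real number $Z$ with the following property. For every distribution on $[0,1]$ with mean $y$ and variance at most $s^2-b$,*

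$$d_{\rm TV}\big(\mathrm{law}(Z),\,N(y,s^2/m)\big)\le C\exp(-m^{1/4}/C).$$

*The map depends only on $(m,s,b)$, and $C$ depends only on $b$.*

For short runs we also use an *exact converter*, which produces one $N(y,s^2)$ variable from $O(1)$ expected pulls (Lemma 2 in Appendix A).

Given a pivot $u$, the two converters let us present an arm as a Brownian motion with drift,

$$Y_t=\frac{y-u}{s}\,t+B_t .$$

Let $m=\lceil\lambda^5\rceil$. The first $m$ unit increments are $(Z-u)/s$, with $Z$ from the exact converter. Each later increment, over a block of length $m$, is $m(Z-u)/s$, with $Z$ from Theorem 1. Independent Brownian bridges fill in the path, and an increment is generated only when it is needed.

### 4.2 Corridor Probe

Define

$$D(z)=e^{-z^2/2}\int_0^z e^{v^2/2}\,dv,\qquad\text{so that}\qquad D'=1-zD .$$

On $(0,\infty)$, the function $D$ is positive, vanishes at both ends, and has $D''=-D<0$ at every critical point. It therefore has a unique maximizer $c_*=1.3069\ldots$, and

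$$\max_z|D(z)|=1/c_*. \tag{4}$$

Let $U(z)=e^{z^2/2}D'(z)$ for $|z|\le c_*$, and $U(z)=0$ elsewhere. Inside this interval $U'(z)=-\int_0^ze^{v^2/2}dv$, so $U$ is even, continuous and between $0$ and $1$. Put $\kappa=\int U$ and $g=U*\phi$.

---
**Algorithm 1:** Corridor Probe

**Input:** an arm, a pivot $u$, a noise level $s$, times $1\le t_0<t_1$

1. Generate $Y_{t_0}$ and set $z\leftarrow Y_{t_0}/\sqrt{t_0}$.
2. With probability $1-U(z)$, set $\tau\leftarrow t_0$.
3. Otherwise continue to the first time $\tau$ with $|Y_\tau|=c_*\sqrt\tau$ or $\tau=t_1$.
4. **Return** $G=\int_0^zU+(Y_\tau-Y_{t_0})/(2\sqrt{t_0})$.
---

The probe gives an unbiased estimate of a step function smoothed at the finest scale $t_1^{-1/2}$, although it rarely runs that long.

**Lemma 1.** *Let $Y$ be a Brownian motion with drift $\mu$, and let $V$ have the symmetric density $g/\kappa$. For $t_0\le t<t_1$,*

$$\mathbb P(\tau>t)=\sqrt{t_0/t}\;g(\mu\sqrt t),\qquad \mathbb E\Big[\frac12-\frac G\kappa\Big]=\mathbb P(V>\mu\sqrt{t_1}).$$

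### 4.3 Corridor Sampling

The full algorithm locates the cut points roughly, estimates $F$ there by probes, and takes one Newton step. In a finite bandit it first counts the arms that are clearly on one side of a cut point. This removes the scales above $r$ from the logarithm.

The confidence interval of an arm after $l$ fresh pulls is centered at its sample mean and has radius $\sqrt{\log(nl/\varepsilon)/l}$. The parameter $\eta\in(0,1/4)$ is fixed, and Theorem 1 is used with $b=\eta/2$. If a step is undefined, the algorithm stops with an arbitrary answer.

---
**Algorithm 2:** Corridor Sampling

**Input:** the rule, $n,\beta,\sigma,\varepsilon,\delta,\eta$

1. Obtain pilot estimates $u_j$ of $x_j$ and $\hat f_j$ of $f_j$ (Lemma 5). Compute $\hat J$ and $\hat{\mathbf a}$ from (1) using $\hat f_j$.
2. Set $s_j^2\leftarrow\sigma^2(u_j)+\eta$, $\hat A\leftarrow\sum_j|\hat a_j|s_j$ and $\hat T\leftarrow\big(c_*z_\delta\hat AL/((1-2\eta)\varepsilon)\big)^2$.
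3. **For** $j=1,\dots,d$:
   - If $r=1$, let $W$ contain all arms. Otherwise pull each arm until its interval misses $[u_j-r,u_j+r]$ or has radius at most $r$. Let $W$ contain the arms whose intervals still meet it.
   - Let $\pi$ be the fraction of arms in $W$, and $\pi^-$ the fraction discarded below $u_j$.
   - Set $T_j\leftarrow\hat T(\eta+|\hat a_j|s_j/\hat A)$ and $N_j\leftarrow\lfloor T_jr\pi/(2\kappa s_j\hat f_jL)\rfloor$.
   - Probe $N_j$ arms drawn independently from $W$, with parameters $u_j$, $s_j$, $t_0=r^{-2}$ and $t_1=(\lambda/h)^2$.
   - With $\bar G$ the average output, set $\hat F_j\leftarrow\pi^-+\pi(\frac12-\bar G/\kappa)$.
4. Set $\hat\theta\leftarrow\mathbf w^\top\big(\mathbf u-\hat J^{-1}(P\mathbf u+Q\hat{\mathbf F}-\mathbf b)\big)$.
5. To identify outliers, pull each arm until its interval misses $\hat\theta$ or has radius at most $\eta\varepsilon$. **Return** the arms whose sample means exceed $\hat\theta$.
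---

**Theoretical results.** The algorithm does not know the profile.

**Theorem 2** (Upper bound). *Fix a rank rule, a profile $f$ and $\delta$, and assume (2). For all small $\varepsilon$, on every regular instance, the following hold together with probability at least $1-\delta$.*

- *Steps 1–4 use at most $(1+C_0\eta)T^*$ pulls and give $|\hat\theta-\theta|\le\varepsilon$. The constant $C_0$ does not depend on $\eta$.*
- *For finite $n$, Step 5 solves outlier identification with $O(\mathbf H\log(n/\varepsilon))$ further pulls.*

## 5 Optimality

**Theorem 3** (Lower bound). *Fix a rank rule, a profile $f$ and $\delta$, and assume (2). Threshold exploration on regular instances costs at least $(1-o(1))T^*$, even if $f$ is known. If $n$ is finite and $\theta^\circ\in(0,1)$, so does outlier identification. When $\sigma^2(y)=y(1-y)$, both bounds hold with Bernoulli arms.*

Call a regular instance *sparse* if $\mathbf H\le\varepsilon^{-2}\sqrt\lambda$. The two bounds and the construction behind Theorem 3 give our main result.

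**Theorem 4** (Exact cost). *Fix a rank rule, a profile $f$ and $\delta$, and assume (2).*

1. *Threshold exploration on regular instances costs $(1+o(1))T^*$.*
2. *Suppose also that $n\le\varepsilon^{-2}$ and that $\theta^\circ\in(0,1)$ lies outside the support of $f$. Then outlier identification on sparse instances costs $(1+o(1))T^*$. The same holds for exact identification on the sparse instances whose gaps all exceed $\varepsilon$.*

For example, take $n=\infty$ and $\beta=1$. The cost of a quantile located at $x^\circ$ is then asymptotic to

$$0.427\ldots\times z_\delta^2\,\sigma^2(x^\circ)\,\varepsilon^{-2}\log^2(1/\varepsilon).$$

**Determining the corridor width.** The proof of Theorem 3 explains the value $c_*$. The hardest perturbation of the profile has the shape $1/(y-x_j^\circ)$. An arm left after many pulls, at $z$ standard errors from $x_j^\circ$, gives information about this perturbation at a rate per pull proportional to $D(z)^2$. By (4), the best place to stop is $|z|=c_*$, which corresponds to a confidence level of about 81%. Wide intervals are wasteful for this purpose, since $D(z)^2\sim z^{-2}$ for large $z$.

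**Theoretical comparison.** Consider the MAD rule on a regular instance whose smallest gap is of order $\varepsilon$. Order $n\varepsilon$ arms lie within $\varepsilon$ of the median, so the upper bound in [3] is at least of order $n/\varepsilon$. Under (2), this exceeds $T^*$ by a polynomial factor.

In the setting of Theorem 4(2), a known threshold would allow identification with $O(\mathbf H\lambda)=o(T^*)$ pulls. Almost the entire optimal budget therefore goes to exploring the threshold.

## 6 Conclusion

We determined the leading term of the cost of a rank-based outlier threshold on large regular bandits, and attained it with a square-root stopping rule. The result is asymptotic and local minimax, and its lower-order terms decay slowly. It assumes that $\beta$ and a variance bound are known, and it does not cover the $k$-sigma rule. The leading term remains to be found when (2) fails, when $\delta$ shrinks with $\varepsilon$, or when the variances must be learned arm by arm.

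## References

[1] H. Zhuang, C. Wang, Y. Wang. Identifying outlier arms in multi-armed bandit. *NIPS*, 2017.

[2] X. Zhang, H. Zhuang, S. Zhang, Y. Zhou. Adaptive double-exploration tradeoff for outlier detection. *AAAI*, 2020.

[3] Y. Zhu, S. Katariya, R. Nowak. Robust outlier arm identification. *ICML*, 2020.

[4] Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[5] J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[6] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[7] M. Gordy, S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 2010.

[8] M. Broadie, Y. Du, C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 2011.

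[9] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification*, 2019.

[10] Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.

[11] L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.

[12] L. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.*, 1967.

[13] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.

[14] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

[15] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[16] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

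[17] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

# Appendices

"With high probability" means with probability $1-o(1)$. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution function of $N$ independent draws has uniform error above $t$ with probability at most $2e^{-2Nt^2}$.

## A Gaussian Conversion (Theorem 1)

**Lemma 2** (Exact converter). *For $s$ in a compact subset of $(0,\infty)$, an exact $N(y,s^2)$ variable can be generated from $O(1)$ expected rewards.*

*Proof.* Propose $z$ with density proportional to $\exp(-z^2/(2s^2)+|z|/s^2)$. Draw a $\mathrm{Poisson}(2|z|/s^2)$ number of rewards $X_l$, and accept with probability $\prod_l(1+\mathrm{sgn}(z)X_l)/2$. Repeat until acceptance.

Given $z$, the acceptance probability is $\exp((zy-|z|)/s^2)$, so the accepted value has law $N(y,s^2)$. Each round has bounded expected cost and an acceptance probability bounded below. $\square$

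*Proof of Theorem 1.* We may assume that $m$ is large.

**The map.** Put $m'=(1-b/16)m$ and $s_1^2=s^2m'/m\ge s^2-b/4$. Let $u$ be the mean of the first $\lfloor bm/32\rfloor$ rewards. Except with probability $Ce^{-m/C}$, we have $(u-y)^2\le b/4$. Condition on such a $u$. Then

$$e_2:=\mathbb E(X-u)^2\le s_1^2-b/2 .$$

Draw $N\sim\mathrm{Poisson}(m')$. It exceeds the number of remaining rewards with probability at most $Ce^{-m/C}$, and in that case we output $0$. Up to this error we may treat the supply as unlimited.

For $N$ further rewards, put $\xi_l=(X_l-u)/\sqrt{m'}$ and

$$p(z)=\frac1{2\pi}\int_{\mathbb R}e^{-i\omega z-s_1^2\omega^2/2}\prod_{l\le N}(1+i\omega\xi_l)\,d\omega .$$

This is the operator $\prod_l(1-\xi_l\partial_z)$ applied to the $N(0,s_1^2)$ density. It is therefore real and has integral one. Draw $Z'$ with density proportional to the positive part $p_+$, and output $Z=u+Z'/\sqrt{m'}$.

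Since $s_1^2/m'=s^2/m$, it suffices to compare $Z'$ with $N(v,s_1^2)$, where $v=\sqrt{m'}(y-u)$. Call the latter density $p_0$.

**The signed kernel is unbiased.** For real $\omega$, the Poisson generating function gives

$$\mathbb E\prod_l(1+i\omega\xi_l)=e^{i\omega v},\qquad \mathbb E\prod_l|1+i\omega\xi_l|^2=e^{e_2\omega^2}.$$

By Minkowski's inequality and Fubini's theorem, for every $z$,

$$\mathbb E\,p(z)^2\le C,\qquad \mathbb E\,p(z)=p_0(z). \tag{5}$$

**Its negative part is small.** The sum $R=\sum_l\xi_l^2$ is compound Poisson, with mean $e_2$ and jumps at most $1/m'$. Hence the event $\mathcal E=\{R\le s_1^2-b/4\}$ fails with probability at most $Ce^{-m/C}$.

On $\mathcal E$, put $\nu=s_1^2-R\in[b/4,4]$ and $S=\sum_l\xi_l$. Then

$$p(S+z)=\frac1{2\pi}\int e^{-i\omega z}\psi(\omega)\,d\omega,\qquad \psi(\omega)=e^{-s_1^2\omega^2/2}\prod_l(1+i\omega\xi_l)e^{-i\omega\xi_l}.$$

Every complex $w$ satisfies $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Thus the entire function $\psi$ obeys

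$$|\psi(a+ia')|\le\exp(-\nu a^2/2+4a'^2), \tag{6}$$

and the integral may be moved to any horizontal line. Taking $a'=-z/8$ gives

$$|p(S+z)|\le Ce^{-z^2/16}.$$

Now let $|z|\le m^{1/8}$ and take $a'=-z/\nu$. Since $\sum_l|\xi_l|^3\le4/\sqrt{m'}$, Taylor expansion gives $\psi(\omega)=\exp(-\nu\omega^2/2+O(|\omega|^3/\sqrt m))$ for $|\omega|\le\sqrt{m'}/2$. For $|a|\le m^{1/7}$, the integrand is therefore

$$e^{-z^2/(2\nu)}\,e^{-\nu a^2/2}\,(1+O(m^{-1/14})).$$

By (6), the rest of the line contributes at most $C\exp(Cm^{1/4}-m^{2/7}/C)$, which is $o(e^{-z^2/(2\nu)})$. Hence $p(S+z)>0$ for $|z|\le m^{1/8}$. On $\mathcal E$ we conclude that $\int p_+\le1+\iota$, where $\iota=Ce^{-m^{1/4}/16}$.

**Conclusion.** By (5) and the Cauchy–Schwarz inequality, the density of $Z'$ is at least

$$\frac{\mathbb E[p(z)1_{\mathcal E}]}{1+\iota}\ge\frac{p_0(z)-Ce^{-m/C}}{1+\iota}.$$

The total variation distance is thus at most $\iota+\int\min\{p_0,Ce^{-m/C}\}\le Ce^{-m^{1/4}/C}$. $\square$

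## B Mean of the Corridor Probe (Lemma 1)

Condition on $Y_t=z\sqrt t$ with $|z|<c_*$. The earlier path is a Brownian bridge, whatever the drift. Hence $Z_v=Y_{te^{-v}}/\sqrt{te^{-v}}$, for $v\ge0$, is an Ornstein–Uhlenbeck process started at $z$, with generator $\frac12(\partial_z^2-z\partial_z)$.

Direct differentiation gives $U''-zU'+U=0$ on $(-c_*,c_*)$. So $e^{v/2}U(Z_v)$, stopped on leaving that interval, is a martingale that vanishes at the exit. Evaluating it at $v=\log(t/t_0)$ gives

$$\mathbb P(\tau>t\mid Y_t=z\sqrt t)=\mathbb E[U(Z_v);\text{ no exit by }v]=\sqrt{t_0/t}\;U(z).$$

Both sides vanish when $|z|\ge c_*$. Averaging over $z\sim N(\mu\sqrt t,1)$ proves the first formula.

Put $K(v)=\int_0^vg$. The first term of $G$ has mean $K(\mu\sqrt{t_0})$. By Wald's identity, the second has mean

$$\frac{\mu}{2\sqrt{t_0}}\int_{t_0}^{t_1}\mathbb P(\tau>t)\,dt=K(\mu\sqrt{t_1})-K(\mu\sqrt{t_0}).$$

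Thus $\mathbb EG=K(\mu\sqrt{t_1})$, which is the second formula. $\square$

## C Upper Bound of Corridor Sampling (Theorem 2)

Regularity implies $F(I)=O(|I|+\varepsilon/\lambda)$. It also implies that, for $u$ in a fixed neighborhood of some $x_j^\circ$ and all real $t$,

$$F(u+t)=F(u)+f(u)t+O(|t|^{1+\beta}+\varepsilon/\lambda). \tag{7}$$

Below, $\mathbf x$ denotes the cut points of the instance, and $F$ and $f$ act on vectors coordinatewise.

**Lemma 3** (Newton step). *We have $\mathbf x\to\mathbf x^\circ$. If $\mathbf u\in[-1,2]^d$ and $\Psi_F(\mathbf u)\to0$, then $|\mathbf u-\mathbf x|=O(|\Psi_F(\mathbf u)|+\varepsilon/\lambda)$. If also $\hat f_j\to f_j$ for all $j$, then $\mathbf u^+=\mathbf u-\hat J^{-1}(P\mathbf u+Q\hat{\mathbf F}-\mathbf b)$ satisfies*

$$\mathbf u^+-\mathbf x=-\hat J^{-1}Q(\hat{\mathbf F}-F(\mathbf u))+O\big(|\hat{\mathbf f}-f(\mathbf u)|\,|\mathbf u-\mathbf x|+|\mathbf u-\mathbf x|^{1+\beta}+\varepsilon/\lambda\big).$$

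*Proof.* By (3), atoms have mass at most $\varepsilon/\lambda$, so $\Psi_F(\mathbf x)=O(\varepsilon/\lambda)$. Also, $\Psi_F$ converges uniformly to a continuous map whose only zero in the cube is $\mathbf x^\circ$. Hence $\mathbf x$ and $\mathbf u$ both tend to $\mathbf x^\circ$. By (7),

$$\Psi_F(\mathbf u)=\big(P+Q\,\mathrm{diag}f(\mathbf u)\big)(\mathbf u-\mathbf x)+O(|\mathbf u-\mathbf x|^{1+\beta}+\varepsilon/\lambda).$$

The matrix tends to the invertible $J$, which gives the first bound. Substituting into the definition of $\mathbf u^+$ gives the second. $\square$

We next average the probe over arms. Let $u\to x_j^\circ$, let $s\asymp1$, and let $r'\in\{1,r\}$. Suppose $\varepsilon\le h'\le r'\varepsilon^{\gamma'}$ for a fixed $\gamma'>0$. Let $W$ contain all arms within $r'$ of $u$ and none farther than $3r'$. Define $\pi$ and $\pi^-$ as in Algorithm 2, so that $\pi\asymp r'$.

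**Lemma 4** (Probe of a random arm). *Probe a random arm of $W$ with an exact Brownian path, $t_0=r'^{-2}$ and $t_1=h'^{-2}$. Then:*

1. $\mathbb E[\pi^-+\pi(\frac12-G/\kappa)]=F(u)+O(h'^{1+\beta}+\varepsilon/\lambda)$.
2. $\pi r'\,\mathbb E\tau=2\kappa sf(u)\log(r'/h')+O(1)$, *and* $\pi r'\,\mathbb E\min\{\tau,m\}=O(\log m)$ *for* $m\ge2$.
3. $\mathbb EG^2\le(1+o(1))(c_*r'/2)^2\,\mathbb E\tau$, *and* $|G|=O(r'/h')$.

*Proof.* By Lemma 1, an arm with mean $y$ contributes $\mathbb P(y<u+sh'V)$ to the mean in part 1. Since $V$ has Gaussian tails, outside $W$ this probability is within $o(\varepsilon/\lambda)$ of the indicator of $y<u$. The mean is therefore $\mathbb EF(u+sh'V)+o(\varepsilon/\lambda)$. Part 1 follows from (7) and $\mathbb EV=0$.

Let $M(t)$ be the mass of the arms of $W$ within $t$ of $u$. Then

$$M(t)=2f(u)t+O(t^{1+\beta}r'^{-\beta}+\varepsilon/\lambda).$$

For $t\le r'$ this follows from (7). For $t>r'$ it holds because $M(t)=O(t)$.

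Since $g$ is even, $\int_Wg((y-u)\sqrt t/s)\,dF(y)=-\int_0^\infty g'(v)M(sv/\sqrt t)\,dv$. Lemma 1 now gives, for $t_0\le t<t_1$,

$$\pi r'\,\mathbb P(\tau>t)=\frac{\kappa sf(u)}t+O\Big(\frac{(t_0/t)^{\beta/2}}t+\frac{\varepsilon}{\lambda\sqrt t}\Big).$$

The error integrates to $O(1)$ over $[t_0,t_1]$, and $\pi r't_0=O(1)$. This proves part 2.

Finally, the stopping rule gives $|G|\le(\kappa+c_*)/2+c_*r'\sqrt\tau/2$. Since $r'^2\mathbb E\tau\to\infty$, part 3 follows. $\square$

**Lemma 5** (Pilot). *There is a procedure that, with high probability, uses $o(T^*)$ pulls and gives $|\mathbf u-\mathbf x|=O(\varepsilon\lambda)$ and $|\hat{\mathbf f}-f(\mathbf u)|=O(\varepsilon^{\beta/6})$.*

*Proof.* Start with $\rho=\varepsilon^{1/3}$. Draw $\lceil\lambda\rho^{-2}\rceil$ random arms and pull each that many times, at total cost $O(\varepsilon^{-4/3}\lambda^2)$. By the Hoeffding and DKW inequalities, the distribution function $\tilde F$ of their sample means is uniformly within $O(\rho)$ of $F$ with high probability. Choose $\mathbf u$ to minimize $|\Psi_{\tilde F}|$ over $[-1,2]^d$, up to an error $\rho$. Lemma 3 gives $|\mathbf u-\mathbf x|=O(\rho)$.

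Given accuracy $O(\rho)$, put $\rho'=\max\{\rho^{1+\beta/2},\varepsilon\lambda\}$ and $h'=\rho'^{1/(1+\beta)}$. Estimate $F$ at each $u_j$ and $u_j+h'$ from $\lceil\lambda^2\rho'^{-2}\rceil$ probes. Use $r'=s=1$, all arms, and the exact converter for the whole path.

By Lemma 4, each probe has variance and expected cost $O(\lambda)$. Chebyshev's inequality gives errors $O(\rho')$ with high probability. The expected cost of the round is $O(\lambda^3\rho'^{-2})=O(\varepsilon^{-2}\lambda)$.

The difference quotients satisfy $\hat f_j=f(u_j)+O(h'^\beta)=f(u_j)+O(\rho^{\beta/2})$. By Lemma 3, a Newton step improves the accuracy to $O(\rho')$. A bounded number of rounds reaches $\rho=\varepsilon\lambda$.

The last quotients have the stated accuracy at the final $\mathbf u$, because $\rho\le\varepsilon^{1/3}$ throughout and $f$ is Hölder. Markov's inequality bounds the total cost. $\square$

*Proof of Theorem 2.* Condition on a successful pilot.

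**Screening.** By Hoeffding's inequality, all confidence intervals are valid with probability $1-O(\varepsilon^2)$. Each $W$ then satisfies the hypothesis of Lemma 4 with $r'=r$. When $r<1$, screening costs

$$O\Big(n\lambda\int\max\{|y-u_j|,r\}^{-2}\,dF(y)\Big)=O(n\lambda/r)=O(\varepsilon^{-2}\lambda)=o(T^*).$$

Condition also on successful screening.

**Replacing the paths.** By continuity of $\sigma$, there is a constant $b'>0$ such that arms within $b'$ of $u_j$ have variance at most $s_j^2-\eta/2$. By Theorem 1, each of their blocks is Gaussian up to total variation $C\exp(-\lambda^{5/4}/C)$.

Farther arms belong to $W$ only if $r>b'/3$, in which case $t_0=O(1)$. Such an arm needs a block only if $|Y_m|\le c_*\sqrt m$, which has probability at most $Ce^{-m/C}$.

There are only polynomially many probes and blocks in $1/\varepsilon$. With high probability, the run therefore agrees with a coupled run on exact Brownian paths. We analyze that run, using Lemma 4 with $h'=h/\lambda$, so that $\log(r/h')\sim L$.

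**Number of pulls.** Part 2 gives $N_j\mathbb E\tau=(1+o(1))T_j$. Each $\tau$ is at most $(\lambda/h)^2=o(T_j)$. By Chebyshev's inequality, the times add up to $(1+o(1))T_j$ with high probability.

The blocks of a probe use at most $\tau$ pulls. Its calls to the exact converter use $O(\mathbb E\min\{\tau,m\})$ expected pulls, for an expected total of $O(T_j\log\lambda/L)=o(T^*)$.

Finally, $\sum_jT_j=(1+d\eta)\hat T$ and $\hat A\to\sum_j|a_j|\sqrt{\sigma^2(x_j^\circ)+\eta}$. This gives the bound $(1+C_0\eta)T^*$.

**Accuracy.** By Lemma 4, $\hat F_j$ has bias $O(\varepsilon/\lambda)$ and variance at most

$$\frac{\pi^2\,\mathbb EG^2}{\kappa^2N_j}\le(1+o(1))\frac{c_*^2(\pi r\,\mathbb E\tau)^2}{4\kappa^2N_j\mathbb E\tau}=(1+o(1))\frac{(c_*s_jf_jL)^2}{T_j}.$$

Lemmas 3 and 5 give

$$\hat\theta-\theta=-\sum_j\frac{\hat a_j}{\hat f_j}\,(\hat F_j-\mathbb E\hat F_j)+o(\varepsilon).$$

Since $T_j\ge\hat T|\hat a_j|s_j/\hat A$, the sum has variance at most

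$$(1+o(1))\frac{(c_*\hat AL)^2}{\hat T}=(1+o(1))\Big(\frac{(1-2\eta)\varepsilon}{z_\delta}\Big)^2.$$

It consists of independent centered terms, each bounded by $O(\pi r\lambda/(hN_j))=O(\varepsilon^2/h)=o(\varepsilon)$. By Lindeberg's theorem, every subsequential limit of $(\hat\theta-\theta)/\varepsilon$ is centered normal, possibly degenerate, with standard deviation at most $(1-2\eta)/z_\delta$. Hence

$$\liminf\mathbb P\big(|\hat\theta-\theta|\le(1-\eta)\varepsilon\big)>1-\delta .$$

The strict inequality absorbs all the $o(1)$ failure probabilities.

**Classification.** On this event, an arm with $|y_i-\theta|>\varepsilon$ lies on the same side of $\hat\theta$ as of $\theta$, at distance at least $\eta|y_i-\theta|$ from $\hat\theta$. Valid intervals therefore classify it correctly. Every arm stops after $O(\max\{|y_i-\theta|,\varepsilon\}^{-2}\log(n/\varepsilon))$ pulls. $\square$

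## D Lower Bound and Exact Cost (Theorems 3 and 4)

Suppose that, along a sequence $\varepsilon\to0$, an algorithm succeeds within $T=(1-\xi)^2T^*$ pulls, for a fixed $\xi\in(0,1)$. Stop it after $T$ pulls. Choose $\eta>0$ so small that

$$z':=z_\delta(1-\xi)\frac{(1+\eta)(1+2\eta)}{1-\eta}<z_\delta .$$

Put

$$\rho=r\lambda^{-4},\qquad\rho_1=\rho\lambda^{-5},\qquad\alpha=\frac{c_*}{(1+2\eta)\sqrt T}\asymp\frac\varepsilon\lambda .$$

**The perturbation.** Let $H(x)=\chi(|x|)/x$. Here $\chi$ is smooth, takes values in $[0,1]$, vanishes outside $[h,\rho_1]$ and equals one on $[2h,\rho_1/2]$. Then $H$ is odd, $|H|\le1/h$, and $\int_0^\infty H=L+O(\log\lambda)\sim L$.

The *windows* $I_j=[x_j^\circ-\rho,x_j^\circ+\rho]$ are disjoint for small $\varepsilon$. An arm in $I_j$ will have rewards on two fixed points $x_j^\circ-p_j$ and $x_j^\circ+p_j'$ of $[0,1]$. Put $\sigma_j^2=p_jp_j'$.

If $\sigma^2(y)=y(1-y)$, take the points $0$ and $1$, and make all other arms Bernoulli as well. Otherwise choose the points so that $\sigma_j=(1-\eta)\sigma(x_j^\circ)$, and give all other arms constant rewards. In both cases the variance bound holds for small $\varepsilon$, and $A':=\sum_j|a_j|\sigma_j\ge(1-\eta)A$.

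For a fixed real $t$, define

$$f^{(t)}(y)=f(y)+t\alpha\sum_j\mathrm{sgn}(a_j)\,\sigma_jf_j\,H(y-x_j^\circ).$$

For small $\varepsilon$ this is a probability density, because $\alpha/h\to0$. It gives each window the same mass as $f$ does.

**The random instance.** We define a law $\mathbb P_t$ as follows. For $n=\infty$, let $F$ have density $f^{(t)}$, and tell the learner which window, if any, contains each new arm.

For finite $n$, give $\lfloor n\int_{I_j}f\rfloor$ arms independent means from $f^{(t)}$ conditioned on $I_j$. For the identification task, reserve a bounded number of *planted* arms, to be placed below. Put the remaining arms at fixed quantiles of $f$ restricted to the complement of the windows.

By the DKW inequality, with high probability $F$ is uniformly within

$$O\big(\sqrt{\rho\lambda/n}+1/n\big)=O(\varepsilon\lambda^{-3/2})$$

of the distribution function of $f^{(t)}$. Moreover,

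$$\Big|\int_I(f^{(t)}-f)\Big|=O\Big(\min\Big\{\frac{\varepsilon|I|}{\lambda h},\ \varepsilon\Big\}\Big).$$

When $|I|/h$ is below a small constant, this is at most $\varepsilon/(2\lambda)$. Otherwise it is at most $\min\{|I|^{1+\beta},1/\lambda\}$, because $h^{1+\beta}=\varepsilon$. So the instance is regular with high probability.

The perturbation lowers $F(x_j^\circ)$ by $t\alpha L\,\mathrm{sgn}(a_j)\sigma_jf_j+o(\varepsilon)$. Apply Lemma 3 with $\mathbf u=\mathbf x^\circ$ and the exact values of $F$ and $f$. With high probability,

$$\theta=\theta^\circ+t\alpha LA'+o(\varepsilon). \tag{8}$$

**Information from one arm.** Consider any $m\ge1$ rewards of an arm in $I_j$. Let $\ell(x)$ be their log-likelihood at mean $x_j^\circ+x$, normalized by $\ell(0)=0$. Put

$$R=\frac{\big|\int He^\ell\big|}{\int_{-\rho}^\rho e^\ell}.$$

The next bound holds for every sequence of rewards, so no stopping rule can evade it.

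**Lemma 6.** *There is a constant $K_0$ such that, for small $\varepsilon$,*

$$R\le\frac{(1+\eta)\sqrt m}{c_*\sigma_j}\quad\text{if }m\rho^2\ge K_0,\qquad R=O(\rho_1/\rho^2)\quad\text{otherwise}.$$

*Proof.* Let $m_+$ rewards take the upper value, and put $S=\ell'(0)=m_+/p_j-(m-m_+)/p_j'$. Then

$$-\ell''(0)=\frac{m_+}{p_j^2}+\frac{m-m_+}{p_j'^2}=\frac m{\sigma_j^2}+S\Big(\frac1{p_j}-\frac1{p_j'}\Big)\asymp m. \tag{9}$$

On $[-\rho,\rho]$ we have $\ell''=(1+O(\rho))\ell''(0)$.

*First bound.* If no $K_0$ works, there is a sequence of counterexamples with $\rho\to0$ and $m\rho^2\to\infty$. Put $E(v)=\exp\ell(\sigma_jv/\sqrt m)$ and $\bar\rho=\rho\sqrt m/\sigma_j\to\infty$. Since $0\le\chi\le1$,

$$\frac{\sigma_jR}{\sqrt m}\le\frac{\int_0^{\bar\rho}|E(v)-E(-v)|\,v^{-1}dv}{\int_{-\bar\rho}^{\bar\rho}E(v)\,dv}. \tag{10}$$

The function $\log E$ has slope $\zeta=\sigma_jS/\sqrt m$ at zero, and second derivative in $[-C,-1/C]$. By reflection and passage to a subsequence, we may assume that $\zeta\ge0$ and that $\zeta$ converges or tends to infinity.

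Suppose $\zeta\to z<\infty$. By (9), $E(v)\to e^{zv-v^2/2}$. The integrands in (10) are uniformly bounded near zero and have uniform Gaussian tails. By dominated convergence, the right side tends to

$$e^{-z^2/2}\int_0^\infty\frac{2\sinh(zv)}v\,\phi(v)\,dv=D(z)\le\frac1{c_*}.$$

The equality holds because the integral vanishes at $z=0$ and has derivative $e^{z^2/2}$ in $z$.

Suppose instead that $\zeta\to\infty$, and fix $B>0$. Eventually the slope of $\log E$ lies in $[\zeta/2,2\zeta]$ on $[-B-2,B+2]$. The range $v\le B$ then contributes at most $4B\zeta E(B)$ to the numerator, while the denominator is at least $e^{\zeta/2}E(B)$. The range $v>B$ contributes at most $1/B$ to the ratio. As $B$ is arbitrary, the ratio tends to zero. Both cases give a contradiction.

*Second bound.* If $m\rho^2<K_0$, then $Sx-C\le\ell(x)\le Sx$ and $|\ell'|\le|S|+C/\rho$ on the window. The numerator of $R$ is at most $2\rho_1(|S|+C/\rho)e^{|S|\rho_1}$. The denominator is at least $(\rho/2)e^{|S|\rho/2-C}$. Since $\rho_1\le\rho/4$, their ratio is $O(\rho_1/\rho^2)$. $\square$

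**Information from the whole run.** The window arms have independent means, and the algorithm's choices cancel in likelihood ratios. The transcript therefore satisfies

$$\frac{d\mathbb P_t}{d\mathbb P_0}=\prod_i(1+t\alpha M_i),\qquad M_i=\mathrm{sgn}(a_j)\,\sigma_jf_j\,\frac{\int He^{\ell_i}}{\int_{-\rho}^\rho f(x_j^\circ+x)e^{\ell_i(x)}\,dx}.$$

Here $i$ ranges over the pulled window arms, and $j$ is the window of arm $i$. By continuity of $f$, we have $|M_i|\le(1+o(1))\sigma_jR_i$.

By Lemma 6, the arms with $m_i\rho^2\ge K_0$ contribute at most $(1+o(1))(1+\eta)^2T/c_*^2$ to $\sum_iM_i^2$. Each other arm contributes $O(\rho^{-2}\lambda^{-10})$.

- If $r=1$, there are at most $T$ of these, for a total of $O(T\lambda^{-2})$.
- If $r<1$, there are $O(n\rho)$ of these, for a total of $O(\varepsilon^{-2}\lambda^{-6})$.

Both totals are $o(T)$. Hence, for small $\varepsilon$ and every transcript,

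$$\Gamma:=\alpha^2\sum_iM_i^2\le1,\qquad\max_i|\alpha M_i|=O(\alpha/h)\to0 .$$

Let $Z$ be an independent standard normal variable under $\mathbb P_0$, and put $X=\alpha\sum_iM_i+\sqrt{1-\Gamma}\,Z$. Expanding the logarithm gives

$$\Lambda_t:=\frac{d\mathbb P_t}{d\mathbb P_0}\,e^{t\sqrt{1-\Gamma}Z-t^2(1-\Gamma)/2}=e^{tX-t^2/2+o(1)},$$

where the $o(1)$ is uniform over transcripts.

Every transcript event $\mathcal A$ satisfies $\mathbb E_0[\Lambda_t1_{\mathcal A}]=\mathbb P_t(\mathcal A)$. In particular, $\mathbb E_0e^{tX}\to e^{t^2/2}$ for every $t$. Thus $X$ converges in law to $N(0,1)$, and each of its exponential moments stays bounded.

*Proof of Theorem 3.* Fix an integer $K\ge2$. For $l=1,\dots,K$, put

$$t_l=2lz',\qquad \Delta=z'\alpha LA',\qquad\theta_l=\theta^\circ+2l\Delta .$$

The choice of $z'$ gives $(1+\eta)\varepsilon\le\Delta=O(\varepsilon)$. By (8), $\theta=\theta_l+o(\varepsilon)$ with high probability under $\mathbb P_{t_l}$.

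For threshold exploration, let $\mathcal A_l$ be the event $|\hat\theta-\theta_l|<\Delta$. For identification, plant $K-1$ arms at the midpoints of consecutive $\theta_l$. In that case, let $\mathcal A_l$ be the event that the reported planted arms are exactly those above $\theta_l$.

In either case the events are disjoint, and correctness gives $\mathbb P_{t_l}(\mathcal A_l)\ge1-\delta-o(1)$. By uniform integrability,

$$K(1-\delta)-o(1)\le\mathbb E_0\max_l\Lambda_{t_l}\longrightarrow\int\max_l\phi(x-t_l)\,dx=1+(K-1)(2\Phi(z')-1).$$

Since $z'<z_\delta$, we have $2\Phi(z')-1<1-\delta$. This is a contradiction for large $K$. As $\xi$ was arbitrary, the theorem follows. $\square$

*Proof of Theorem 4.* Part 1 follows from Theorems 2 and 3 by letting $\eta\downarrow0$.

For part 2, Step 5 of Algorithm 2 costs $O(\mathbf H\lambda)=O(\varepsilon^{-2}\lambda^{3/2})=o(T^*)$ on sparse instances. This gives the upper bound.

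In the construction above, all arms except the $K-1$ planted ones lie in the support of $f$, at a distance from $\theta$ that is bounded below. With high probability, all gaps therefore exceed $\varepsilon$ and $\mathbf H=O(n+\varepsilon^{-2})=O(\varepsilon^{-2})$. The hard instances thus belong to both classes in part 2, and the lower bound applies to each. $\square$
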